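# The Critical Dimension for Bootstrapping $\ell_p$-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest dimension $d$ in which the distribution of the $\ell_p$-error of a sample mean can be estimated from $n$ observations. Fix $p\in[1,\infty)$. For sub-exponential data with independent or weakly dependent coordinates, a uniformly consistent estimator exists if and only if $d=o(n^{p+1})$ or $p$ is an even integer. The obstruction is arithmetic, and it persists when the covariance matrix is known. The threshold is attained by a bootstrap that extrapolates distances between subsample means. In the same range, this bootstrap yields confidence balls with asymptotically exact coverage under far more general dependence. For $p\le3$ the covariance matrix may be arbitrary. For $p>3$ it suffices that the largest eigenvalue of the correlation matrix is $o(n^2)$.

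**Keywords:** Bootstrap; high-dimensional inference; confidence balls; extrapolation; lattice distributions; minimax lower bound.

## 1 Introduction

Let $X=\{X_i\}_{i=1}^n$ be i.i.d. random vectors in $\mathbb R^d$ with unknown mean $\mu$ and covariance matrix $\Sigma$. Both $d$ and the law of $X_1$ may change with $n$. For fixed $p\in[1,\infty)$, consider the $\ell_p$-statistic
$$T_{n,p}:=\sqrt n\,\|\bar X_n-\mu\|_p .$$
Its quantiles determine the radii of confidence balls around $\bar X_n$. Giessing and Fan (2020) estimate them by sampling from a Gaussian law with estimated covariance matrix. Their bounds suggest that larger exponents tolerate larger dimensions, and that a main obstacle is the estimation of $\Sigma$. We ask where the limit lies when every procedure is allowed. *How large can $d$ be before no method can estimate the law of $T_{n,p}$, or choose the radius accurately?*

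The answer is $n^{p+1}$, unless $p$ is an even integer, in which case there is no limit.

Existing results for general finite $p$ concern much smaller dimensions. When $\Sigma=I_d$, the conditions of Giessing and Fan (2020) require $d\ll n^{p/3}$ (see also Remark 1). Those of Giessing and Fan (2023) require $d$ to be at most of order $n^{1/3}$. The Gaussian approximation over convex sets of Fang and Koike (2024) allows $d\ll n^{2/5}$, up to logarithms. For bootstrap couplings in $\ell_p$-norm, see Cattaneo, Masini and Underwood (2026).

Two exponents are better understood. For $p=2$, the sharp range of Gaussian approximation is $d=o(n)$ (Fang and Koike, 2024). After the diagonal terms are removed from $T_{n,2}^2$ (Chen and Qin, 2010), sign flips calibrate it in every dimension (Wang and Xu, 2022). For $p=\infty$, the dimension may be exponential in a power of $n$ (Chernozhukov, Chetverikov and Kato, 2017).

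Our methodological contribution is the *extrapolated bootstrap*. It predicts the realized value of $T_{n,p}^p$ from distances between subsample means and resamples only the prediction error. It uses no estimate of the covariance matrix.

Our theoretical contributions are the validity of this procedure up to the critical dimension and a matching lower bound. The lower bound rests on a simple fact: for integer-valued data, it can be impossible to tell whether the numbers $n\mu_k$ are all integers or all half-integers. The two cases differ in $\mathrm E\,T_{n,p}^p$ by an amount of order $dn^{-(p+1)/2}$. This reaches the standard deviation $\sqrt d$ when $d\asymp n^{p+1}$.

The order $n^{-(p+1)/2}$ is familiar from univariate expansions of absolute moments; see von Bahr (1965) and, for lattice sums, Hall (1983). We show that this term cannot be learned from the data, whereas all larger terms can. Lower bounds by moment matching, and the special role of even exponents, go back to Lepski, Nemirovski and Spokoiny (1999) in the estimation of norms of a signal. Jiao, Han and Weissman (2017) relate bias correction in the binomial model to polynomial approximation.

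*Organization.* Section 2 describes the procedure. Section 3 contains the upper and lower bounds, and Section 4 applies them to confidence sets. Appendix A states the technical results and Appendix B gives all proofs.

*Notation.* Constants $C$ and those implied by $\lesssim$ depend only on $p$ and the constant $K$ of Assumption 1. Subscripts indicate further dependence. We take $n$ sufficiently large in terms of the same quantities. Let $f(x)=|x|^p$ and $Z_0\sim N(0,1)$, and let $H_m$ be the monic Hermite polynomials. Put $\eta_m=\mathrm E[f(Z_0)H_m(Z_0)]$. Then $\eta_m=0$ for odd $m$, $\eta_2=p\eta_0>0$, and $\eta_4=p(p-2)\eta_0$. We write $(n)_m=n(n-1)\cdots(n-m+1)$, and $\sum^{\ne}$ denotes a sum over tuples of distinct indices.

## 2 Methodology

### 2.1 Extrapolated bootstrap

For disjoint $I,I'\subset\{1,\dots,n\}$, the contrast
$$\mathcal D(I,I'):=\big(|I|^{-1}+|I'|^{-1}\big)^{-1/2}(\bar X_I-\bar X_{I'})$$
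is centered, observable, and has covariance matrix $\Sigma$. Formally, $\sqrt n(\bar X_n-\mu)$ is the contrast with $|I|=n$ and $|I'|=\infty$. We extrapolate to these two sizes.

Let $L=\lceil p/2\rceil$. For $0\le j\le 2L$ set $n_j=\lfloor n/(j+2)\rfloor$ and $u_j=n/n_j$. Let $\ell_j(u)=\prod_{i\ne j}(u-u_i)/(u_j-u_i)$ be the Lagrange polynomials. Define
$$\Psi_n(X):=\sum_{j,l=0}^{2L}\omega_{jl}\operatorname*{ave}_{|I|=n_j,\ |I'|=n_l}\|\mathcal D(I,I')\|_p^p,\qquad \omega_{jl}:=\ell_j(1)\,\ell_l(0)\,(u_j+u_l)^L,$$
where the average is over all disjoint pairs. The weights are bounded because $u_j\to j+2$.

We resample the prediction error $G:=T_{n,p}^p-\Psi_n(X)$ as follows. Put $n'=\lfloor n/4\rfloor$.

1. From the last $n-2n'$ observations, compute the empirical standard deviation $\hat\sigma_k$ and skewness $\hat\gamma_k$ of each coordinate, with $\hat\gamma_k=0$ if $\hat\sigma_k=0$.
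2. Draw independent Rademacher signs $\varepsilon_i$. Set $X_i^*=\varepsilon_i(X_{2i-1}-X_{2i})/\sqrt2$ for $i\le n'$, and $V^*=(n')^{-1/2}\sum_iX_i^*$.
3. Set
$$G^*:=\|V^*\|_p^p-\Psi_{n'}(X^*)+\frac{\eta_4}{6\sqrt n}\sum_{k=1}^d\hat\sigma_k^{p-1}\hat\gamma_kV_k^*,\qquad T_{n,p}^*:=\big(\Psi_n(X)+G^*\big)_+^{1/p}.$$

The last term of $G^*$ restores the effect of skewness, which is lost in the pairwise differences.

Each average in $\Psi_n$ and $\Psi_{n'}$ may be replaced by an average over $N$ random pairs. In the notation of Section 3.1, the resulting $L^2$-error is $O(W/\sqrt N)$, which is negligible once $N/d\to\infty$.

### 2.2 Relation to other resampling schemes

Richardson extrapolation of the bootstrap in one sample size is due to Bickel and Yahav (1988); see also Bertail (1997). Here the second sample size takes the place of the unknown mean. Confidence balls based on an estimate of the realized loss appear, for example, in Beran and Dümbgen (1998). The sign-flipped differences in Step 2 are taken from Wang and Xu (2022).

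For $p=2$, $\Psi_n$ is the trace of the unbiased sample covariance matrix. Then $G$ is a multiple of the one-sample Chen–Qin statistic, and our results add nothing essential in that case.

## 3 Theoretical analysis

### 3.1 Assumptions

Let $\sigma_k^2>0$ be the coordinate variances and $R=(\rho_{jk})$ the correlation matrix. Define
$$w_k=\sigma_k^p,\qquad W=\sum_kw_k,\qquad v^2=\sum_{j,k}w_jw_k\rho_{jk}^2,\qquad D=\frac{W^2}{v^2},\qquad \Delta=\|R\|_{op}\wedge\sqrt D .$$
For Gaussian data, $W$ and $v$ are the orders of the mean and standard deviation of $T_{n,p}^p$. The effective dimension $D$ always lies in $[1,d]$. Put
$$\delta_{n,p}=\begin{cases}0,&p\text{ an even integer},\\ n^{-(p+1)/2},&\text{otherwise.}\end{cases}$$

**Assumption 1 (Sub-exponential).** For a fixed $K$ and all $u\in\mathbb R^d$, $\|u'(X_1-\mu)\|_{\psi_1}\le K(u'\Sigma u)^{1/2}$, where $\|\cdot\|_{\psi_1}$ is the exponential Orlicz norm.

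**Assumption 2 (Dimension).** Either $p$ is an even integer or $D=o(n^{p+1})$. If $p>3$, then in addition $\Delta=o(n^2)$.

The additional condition holds whenever $d=o(n^4)$ or $\|R\|_{op}=o(n^2)$. For $p\le3$ with $p\ne2$, it already follows from the first condition.

**Assumption 3 (Weak dependence).** The matrix $B$ of maximal correlations $\beta_{jk}=\sup_{g,h}\mathrm{Corr}(g(X_{1j}),h(X_{1k}))$ satisfies $\|B\|_{op}=o(n)$.

Assumption 3 holds if each coordinate is pairwise independent of all but $o(n)$ others. It implies $\Delta=o(n)$, because $|\rho_{jk}|\le\beta_{jk}$. It is used only in Theorem 2(ii).

### 3.2 Prediction of the $\ell_p$-statistic

The first result is non-asymptotic and restricts neither $d$ nor $\Sigma$.

**Theorem 1 (Prediction error).** *Under Assumption 1,*
$$\mathrm E\,|T_{n,p}^p-\Psi_n(X)|\lesssim v\sqrt{1+\Delta/n}+W\delta_{n,p}.$$

For $\Sigma=I_d$ the bound is of order $\sqrt d+d\,\delta_{n,p}$. This holds even for dependent coordinates, where the standard deviation of $T_{n,p}^p$ can be of order $d/\sqrt n$.

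### 3.3 Bootstrap consistency

**Theorem 2 (Consistency of the extrapolated bootstrap).** *Suppose Assumptions 1 and 2 hold.*

*(i) In probability, $\ \sup_t|\mathrm P(G\le t)-\mathrm P(G^*\le t\mid X)|\to0$.*

*(ii) If Assumption 3 also holds, then, in probability,*
$$\sup_{t\ge0}|\mathrm P(T_{n,p}\le t)-\mathrm P(T_{n,p}^*\le t\mid X)|\to0 .$$

The theorem applies to every sequence of laws satisfying the assumptions, so the convergence is uniform over the corresponding classes.

**Remark 1.** Part (ii) needs some restriction on nonlinear dependence. Let $X_i=\varrho_iZ_i$, where $Z_i\sim N(0,I_d)$ and $\varrho_i\in\{1,2\}$ are independent. Then $T_{n,p}$ has the law of $(n^{-1}\sum_i\varrho_i^2)^{1/2}\|Z_1\|_p$. The two factors have relative fluctuations of order $n^{-1/2}$ and $d^{-1/2}$.

Suppose $d/n\to\infty$. Changing $\mathrm P(\varrho_i=2)$ from $1/2$ to $1/2+n^{-1/2}$ moves the law of $T_{n,p}$ by a non-vanishing Kolmogorov–Smirnov distance, yet the two sampling laws are contiguous. Hence no estimator is consistent under both. Gaussian approximation also fails here, so Theorem 1(i) of Giessing and Fan (2020) cannot hold as stated for $p>3$. We use no theorem from that paper. Part (i) above does cover this example.

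### 3.4 Lower bounds

For a scalar $|\mu|\le0.6$, let $P_\mu$ be the law on $\{0,\pm1,\pm2\}$ given by
$$P_\mu(0)=\tfrac38-\mu^2,\qquad P_\mu(\pm1)=\tfrac12\big(\tfrac12+\mu^2\pm\mu\big),\qquad P_\mu(\pm2)=\tfrac1{16}.$$
It has mean $\mu$ and variance one. Let $\mathcal M_d$ be the set of products $P_{\mu_1}\otimes\dots\otimes P_{\mu_d}$. These laws have $\Sigma=I_d$ and satisfy Assumption 1 with an absolute constant $K_0$. The mean is the only unknown parameter. Define $\varsigma_p^2=\mathrm{Var}|Z_0|^p$ and
$$\Lambda_p=\frac{8\,\Gamma(p+1)\,|\sin(\pi p/2)|}{(2\pi)^{p+3/2}}\sum_{l=1,3,5,\dots}l^{-p-1}.$$

**Theorem 3 (Lattice obstruction).** *Suppose $p$ is not an even integer. The infima below are over all estimators, including randomized ones.*

*(i) As $n\to\infty$, uniformly in $d$,*
$$\inf_{\widehat\Psi}\sup_{P\in\mathcal M_d}\mathrm E_P|T_{n,p}^p-\widehat\Psi|\ge\big(\Lambda_p/2-o(1)\big)\,d\,n^{-(p+1)/2}.$$

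*(ii) If $d/n^{p+1}\to c\in(0,\infty]$, then*
$$\liminf_{n\to\infty}\ \inf_{\widehat F}\sup_{P\in\mathcal M_d}\mathrm E_P\sup_t|\widehat F(t)-\mathrm P_P(T_{n,p}\le t)|\ \ge\ \Phi\Big(\frac{\Lambda_p\sqrt c}{2\varsigma_p}\Big)-\frac12>0 .$$

Thus the last term in Theorem 1 cannot be improved. For $c=\infty$, the bound in (ii) equals $1/2$, the error of the constant guess $\widehat F\equiv1/2$.

**Corollary 1 (Critical dimension).** *Fix $p\in[1,\infty)$ and $K\ge K_0$. Consider all laws with independent coordinates that satisfy Assumption 1. The law of $T_{n,p}$ can be estimated consistently in Kolmogorov–Smirnov distance, uniformly over this class, if and only if $p$ is an even integer or $d=o(n^{p+1})$.*

## 4 Application: Confidence sets for high-dimensional means

Let $c^*_{n,p}(\alpha)$ be the $\alpha$-quantile of $T^*_{n,p}$ given $X$, and define
$$\mathcal C_{n,p}(\alpha)=\{x\in\mathbb R^d:\sqrt n\,\|\bar X_n-x\|_p\le c^*_{n,p}(\alpha)\}.$$
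The radius follows the observable part of the fluctuations of $T_{n,p}$. For this reason, coverage does not require Assumption 3.

**Theorem 4 (Asymptotic correctness).** *Under Assumptions 1 and 2,*
$$\sup_{\alpha\in(0,1)}\big|\mathrm P(\mu\in\mathcal C_{n,p}(\alpha))-\alpha\big|\to0 .$$
*Moreover, $c^*_{n,p}(\alpha)^p-T_{n,p}^p=O_P\big(v\sqrt{1+\Delta/n}\big)$ for each fixed $\alpha\in(0,1)$.*

Over $\mathcal M_d$ this difference is $O_P(\sqrt d)$, the same order as for the true quantile. Above the critical dimension, no valid radius has this accuracy.

**Theorem 5 (Unavoidable overshoot).** *Suppose $p$ is not an even integer and $d/n^{p+1}\to\infty$. Let $\hat c\ge0$ be any statistic with $\inf_{P\in\mathcal M_d}\mathrm P_P(T_{n,p}\le\hat c)\ge\alpha-o(1)$. Then*
$$\sup_{P\in\mathcal M_d}\mathrm P_P\Big(\frac{\hat c^{\,p}-T_{n,p}^p}{\sqrt d}\ge\frac{\Lambda_p}2\sqrt{\frac d{n^{p+1}}}\Big)\ge\alpha-o(1).$$

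## 5 Conclusion

For a fixed exponent that is not an even integer, $\ell_p$-statistics can be calibrated accurately in dimension $o(n^{p+1})$ and, in the worst case, no further. The limit comes from the singularity of $|x|^p$ at the origin combined with discreteness of the data.

The calibration results are asymptotic. The extrapolation weights grow quickly with $p$, and we make no claim about performance at moderate sample sizes. We do not know whether the condition $\Delta=o(n^2)$ can be removed for $p>3$. The lower bound concerns balls centered at the sample mean, and other centers may behave differently.

# Appendices

## A Additional results and technical lemmas

Assumption 1 is in force throughout. Write $Y_{ik}=(X_{ik}-\mu_k)/\sigma_k$, $S=n^{-1/2}\sum_iY_i$ and $\gamma_k=\mathrm EY_{1k}^3$. For $a\in\mathbb R^n$ write $S_k(a)=\sum_ia_iY_{ik}$ and $\pi_r(a)=\sum_ia_i^r$.

Call $a$ *admissible* if it is $a^0=(n^{-1/2},\dots,n^{-1/2})$ or the coefficient vector of a contrast used in $\Psi_n$. Then $\|a\|_2=1$ and $\|a\|_\infty\lesssim n^{-1/2}$. For a function $h(a)$, let $\langle h\rangle=\sum_{j,l}\omega_{jl}\operatorname{ave}h(a)$, with the averages of Section 2.1. In this notation,
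$$G=\sum_kw_k\big\{f(S_k(a^0))-\langle f(S_k(a))\rangle\big\}.\tag{1}$$

### A.1 Stochastic expansion

Set $J=\lceil2p\rceil+2$ and let $M\ge3J+1$. Define
$$f_M=\sum_{m\le M}\frac{\eta_m}{m!}H_m,\qquad g_M=f-f_M,\qquad \epsilon_M^2=\mathrm E\,g_M(Z_0)^2 .$$
Then $\epsilon_M\to0$, and $g_M=0$ if $p$ is even. Define also
$$Q_M(Y)=\sum_{m=2}^M\frac{\eta_m}{m!\,n^{m/2}}\sum_kw_k\sum^{\ne}_{i_1,\dots,i_m}Y_{i_1k}\cdots Y_{i_mk},\qquad \theta_k=\frac{\eta_4w_k\gamma_k}{6\sqrt n}.$$

**Proposition 1.** *Let $\mathcal E=C\epsilon_Mv+C_M(vn^{-1/8}+W\delta_{n,p})$. Then*
$$\mathrm E|G-Q_M(Y)-\theta'S|\le\mathcal E+C_Mv\sqrt\Delta/n,\tag{2}$$
$$\mathrm E|\Psi_n-\mathrm E\Psi_n|\le\mathcal E+C_Mv\sqrt{\|B\|_{op}/n}.\tag{3}$$
*For $p=2$ the last term of (2) may be omitted.*

### A.2 Smoothing inequalities

Fix an even smooth function $\chi$ that equals one near zero and is supported in $[-\tau,\tau]$, where $\tau=\tau(p,K)\le1$ is small. Its inverse Fourier transform $\kappa$ is a Schwartz function with integral one and vanishing higher moments. Put $\kappa_n(x)=\sqrt n\,\kappa(\sqrt nx)$ and $e=f-f*\kappa$. Convolution with $\kappa_n$ fixes polynomials, so
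$$(g_M-g_M*\kappa_n)(x)=(f-f*\kappa_n)(x)=n^{-p/2}e(\sqrt nx).\tag{4}$$

The second part of the next lemma is a smoothed Edgeworth expansion of classical type (compare Götze and Hipp, 1978). It needs no Cramér condition.

**Lemma 1.** *(i) The function $e$ is continuous and $|e(x)|\lesssim(1+|x|)^{-2}$.*

*(ii) Let $a$ be admissible. Let $\xi_i=Y_{ik}$, or let $\xi_i=(Y_{ij},Y_{ik})$ with $|\rho_{jk}|\le1/2$. Let $q_n$ be the signed density obtained by convolving the law of $\sum_ia_i\xi_i$ with $\kappa_n$ in each coordinate. Then, for every $A>0$,*
$$\sup_x(1+|x|)^A|q_n(x)-\psi_n(x)|\le C_An^{-J/2}.$$
*Here $\psi_n$ is a linear combination of derivatives of order at most $3J$ of the $N(0,\mathrm{Cov}\,\xi_1)$ density. Its coefficients are bounded, and they are polynomials of degree at most $J$ in the cumulants of $\xi_1$ of order at most $J+1$.*

**Lemma 2 (Hermite remainder).** *For admissible $a$, $\ \mathrm E\big|\sum_kw_kg_M(S_k(a))\big|\le\mathcal E$.*

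Lemma 2 uses only bivariate marginals. This is why it holds under arbitrary dependence.

### A.3 Gaussian proxy and anti-concentration

In this subsection $\theta\in\mathbb R^d$ is any deterministic vector. Let $Z\sim N(0,R)$ and define
$$\widetilde G=\theta'Z+\sum_kw_k\{f(Z_k)-\eta_0\},\qquad s^2=v^2+\theta'R\theta .$$
Define $\widetilde G_M$ in the same way with $f_M$ in place of $f$. The Hermite expansion gives
$$\mathrm{Var}\,\widetilde G\asymp s^2,\qquad \mathrm E(\widetilde G-\widetilde G_M)^2\le\epsilon_M^2v^2.\tag{5}$$

The next lemma is an instance of the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma 3 (Invariance).** *Let $(\xi_i,\tilde\xi_i)$, $i\le n$, be i.i.d. centered vectors in $\mathbb R^{2d}$ with covariance matrix $\mathrm{diag}(R,R)$. Suppose their linear forms satisfy $\|\cdot\|_{L^4}\le K'\|\cdot\|_{L^2}$. Put $\bar Q(\xi)=Q_M(\xi)+n^{-1/2}\sum_i\theta'\xi_i$. Then*
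$$\Big|\mathrm Ee^{\mathrm i(t_1\bar Q(\xi)+t_2\bar Q(\tilde\xi))/s}-\mathrm Ee^{\mathrm it_1\widetilde G_M/s}\,\mathrm Ee^{\mathrm it_2\widetilde G_M/s}\Big|\le C_{M,K',t_1,t_2}\,n^{-1/2}.$$

**Lemma 4 (No atoms).** *Consider any sequence of triples $(w,R,\theta)$. If $p=1$, assume $\theta'R\theta=o(v^2)$. Then every weak limit of $\widetilde G/s$ has a continuous distribution function.*

### A.4 Auxiliary results

**Lemma 5 (Extrapolation).** *Let $h(a)=\prod_i\pi_{r_i}(a)$ with all $r_i\ge2$, and suppose $q=\sum_i(r_i-2)$ is even. If $q\le2L$, then $\langle h\rangle=h(a^0)$. Otherwise $|\langle h\rangle-h(a^0)|\le C_qn^{-L-1}$.*

Define the Appell polynomials of coordinate $k$ by
$$e^{zy}/\mathrm Ee^{zY_{1k}}=\sum_{l\ge0}A_{l,k}(y)z^l/l!.$$
Then $A_{1,k}(y)=y$ and $\mathrm EA_{l,k}(Y_{1k})=0$ for $l\ge1$. For a tuple $r=(r_1,\dots,r_m)$ of positive integers with $|r|=\sum_lr_l\le M$, put
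$$U_{r,k}=n^{-m/2}\sum^{\ne}_{i_1,\dots,i_m}\prod_{l=1}^mA_{r_l,k}(Y_{i_lk}).$$
For the empty tuple put $U_{r,k}=1$. An entry $r_l=1$ is called a *singleton*.

**Lemma 6 (Second moments).** *(i) If $\Omega\succeq0$ and $\Omega_{kk}\le w_k^2$ for all $k$, then $\mathrm{tr}(R\Omega)\le\Delta v^2$.*

*(ii) If $|t_k|\le w_k$ for all $k$, then*
$$\mathrm E\Big(\sum_kt_kU_{r,k}\Big)^2\le C_M\times\begin{cases}W^2&\text{for every }r,\\ \|B\|_{op}v^2&\text{if }r\text{ is nonempty},\\ \Delta v^2&\text{if }r\text{ has a singleton},\\ v^2&\text{if }r\text{ has at least two singletons}.\end{cases}$$

## B Proofs

### B.1 Proofs for Section 3

**Proof of Theorem 1.** Apply (2) with $M=3J+1$. By Lemma 6, $\mathrm EQ_M^2\lesssim v^2$ and
$$\mathrm E(\theta'S)^2=\theta'R\theta\lesssim\Delta v^2/n.\tag{6}$$
The claim follows. ∎

**Proof of Theorem 2.** By (5), $\widetilde G/s$ is tight. It therefore suffices to argue along subsequences on which it converges to a distribution function $F$. If $p=1$, then $\Delta\le\sqrt D=o(n)$, so (6) gives $\theta'R\theta=o(v^2)$. By Lemma 4, $F$ is continuous.

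*Step 1. The prediction error.* For fixed $M$, Assumption 2 makes the right side of (2) at most $(C\epsilon_M+o(1))v$. Apply Lemma 3 to $Y$ and an independent copy, with $t_2=0$. Let $n\to\infty$ and then $M\to\infty$, using (5). This shows that $G/s$ converges in law to $F$.

*Step 2. The skewness term.* Put $\hat\theta_k=\eta_4\sigma_k\hat\sigma_k^{p-1}\hat\gamma_k/(6\sqrt n)$ and $S^*_k=V^*_k/\sigma_k$. The last term of $G^*$ is $\hat\theta'S^*$.

The quantity $(\hat\sigma_k/\sigma_k)^{p-1}\hat\gamma_k$ is a Lipschitz function of the first three empirical moments of the $Y_{ik}$, on a ball of fixed radius around $(0,1,\gamma_k)$. These moments leave the ball with probability $O(n^{-A})$ for every $A$. On that event we use $|\hat\gamma_k|\le\sqrt n$ and the bounded moments of $\hat\sigma_k/\sigma_k$. Hence $\mathrm E(\hat\theta_k-\theta_k)^2\lesssim w_k^2/n^2$.

Since $\hat\theta$ is independent of $S^*$, Lemma 6(i) gives
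$$\mathrm E\big((\hat\theta-\theta)'S^*\big)^2\lesssim\Delta v^2/n^2 .$$
This is $o(v^2)$ for $p\ne2$. For $p=2$ we have $\hat\theta=\theta=0$.

*Step 3. The conditional law.* Let $\tilde Y_i=(Y_{2i-1}-Y_{2i})/\sqrt2$ and $Y_i^*=\varepsilon_i\tilde Y_i$. Unconditionally, the $Y_i^*$ are i.i.d. and symmetric, have covariance matrix $R$, and satisfy Assumption 1 with constant $\sqrt2K$. Apply (2) to $X^*$, with sample size $n'$ and zero skewness. Together with Step 2, this gives
$$\mathrm E|G^*-Q_M(Y^*)-\theta'S^*|\le(C\epsilon_M+o(1))v .$$

Following Hoeffding (1952), let $G^{**}$ be a second replicate based on independent signs $\tilde\varepsilon_i$. The vectors $(\varepsilon_i\tilde Y_i,\tilde\varepsilon_i\tilde Y_i)$ have covariance matrix $\mathrm{diag}(R,R)$. By the triangle inequality they satisfy the moment condition of Lemma 3. As in Step 1, $(G^*,G^{**})/s$ converges in law to $F\otimes F$.

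Consequently $\mathrm P(G^*/s\le t\mid X)$ has mean tending to $F(t)$ and second moment tending to $F(t)^2$. Since $F$ is continuous,
$$\sup_t|\mathrm P(G^*/s\le t\mid X)-F(t)|\to0\quad\text{in probability}.\tag{7}$$
With Step 1, this proves (i).

Under Assumption 3, (3) gives $\Psi_n-\mathrm E\Psi_n=o_P(v)$. Thus the law of $(T_{n,p}^p-\mathrm E\Psi_n)/s$ and the conditional law of $(\Psi_n+G^*-\mathrm E\Psi_n)/s$ both converge to $F$. For $t\ge0$, the event $T^*_{n,p}\le t$ is the event $\Psi_n+G^*\le t^p$. This proves (ii). ∎

**Proof of Theorem 3.**

*Step 1. Two indistinguishable priors.* For $0\le j\le2n+1$, give the point $(j-n)/(2n)$ the mass $2^{-2n}\binom{2n+1}j$. Let $\nu_0$ be the part with $j-n$ even and $\nu_1$ the part with $j-n$ odd. Both are probability measures on $[-0.6,0.6]$ for $n\ge5$. Under $\nu_0$ the number $n\mu$ is an integer, and under $\nu_1$ it is a half-integer.

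The functional $\nu_0-\nu_1$ is a multiple of a finite difference of order $2n+1$. It therefore annihilates polynomials of degree at most $2n$. The likelihood of $n$ observations from $P_\mu$ is such a polynomial in $\mu$. Hence the data have exactly the same marginal law under the priors $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$.

*Step 2. The risks differ.* Let $N_n$ be the sum of $n$ observations from $P_\mu$. Put
$$\mathcal R(\mu)=\mathrm E\,|(N_n-n\mu)/\sqrt n|^p,\qquad m_i=\int\mathcal R\,d\nu_i .$$
By (4) and Lemma 1(ii), uniformly in $\mu$,
$$\mathcal R(\mu)=\int f\psi_n+n^{-p/2}\,\mathrm E\,e(N_n-n\mu)+O(n^{-p-1}).$$
The variance of $P_\mu$ is one and its cumulants are polynomials in $\mu$. So $\int f\psi_n$ is a polynomial in $\mu$ whose degree is bounded independently of $n$. For large $n$ it does not contribute to $m_0-m_1$.

The lattice local limit theorem gives
$$\sup_{k\in\mathbb Z}\big|\sqrt{2\pi n}\,\mathrm P(N_n=k)-e^{-(k-n\mu)^2/(2n)}\big|\to0 .$$
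The convergence is uniform in $\mu$, because the laws $P_\mu$ have common bounded support, unit variance, and mass at least $1/16$ at two consecutive integers. By Lemma 1(i) and dominated convergence,
$$n^{(p+1)/2}(m_0-m_1)\to(2\pi)^{-1/2}\sum_{k\in\mathbb Z}\{e(k)-e(k+\tfrac12)\}.$$

Away from the origin, the distributional Fourier transform of $|x|^p$ is $-2\Gamma(p+1)\sin(\pi p/2)|t|^{-p-1}$ (Gelfand and Shilov, 1964). Thus $\hat e(t)$ is this function multiplied by $1-\chi(t)$. Both $e$ and $\hat e$ are continuous and decay at least quadratically, so Poisson summation applies:
$$\sum_{k\in\mathbb Z}\{e(k)-e(k+\tfrac12)\}=4\sum_{l=1,3,5,\dots}\hat e(2\pi l).$$
Since $\chi(2\pi l)=0$ for $l\ge1$, we obtain
$$|m_0-m_1|=(\Lambda_p+o(1))\,n^{-(p+1)/2}.\tag{8}$$

*Step 3. Proof of (i).* By Step 1, the expectations of $T_{n,p}^p-\widehat\Psi$ under the two priors differ by $d(m_0-m_1)$. One of them has absolute value at least $d|m_0-m_1|/2$.

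*Step 4. Proof of (ii).* Given the means, $T_{n,p}^p$ is a sum of $d$ independent terms with bounded third moments. By the central limit theorem and uniform integrability, their means and variances converge uniformly to $\eta_0$ and $\varsigma_p^2$. By the Berry–Esseen theorem, the law of $T_{n,p}^p$ is uniformly within Kolmogorov–Smirnov distance $o(1)$ of $N(\sum_k\mathcal R(\mu_k),d\varsigma_p^2)$.

Under $\nu_i^{\otimes d}$, the sum $\sum_k\mathcal R(\mu_k)$ has mean $dm_i$ and variance $o(d)$. So the prior expectation of the distance from the law of $T_{n,p}^p$ to $N(dm_i,d\varsigma_p^2)$ tends to zero. The distance between these two normal laws is
$$2\Phi\big(\sqrt d\,|m_0-m_1|/(2\varsigma_p)\big)-1 .$$
Since $\widehat F$ has the same law under both priors, the triangle inequality and (8) prove (ii). ∎

**Proof of Corollary 1.** For independent coordinates, $R=B=I_d$ and $D\le d$. Sufficiency follows from Theorem 2(ii). For necessity, apply Theorem 3(ii) along a subsequence. ∎

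### B.2 Proofs for Section 4

**Proof of Theorem 4.** Work along the subsequences used for Theorem 2. Let $q^*_\alpha$ be the conditional $\alpha$-quantile of $G^*$, so that $c^*_{n,p}(\alpha)^p=(\Psi_n+q^*_\alpha)_+$. The events $\{\mu\in\mathcal C_{n,p}(\alpha)\}$ and $\{G\le q^*_\alpha\}$ agree unless $T_{n,p}=0$. This exception has probability $O(n^{-1/2})$, by the Berry–Esseen theorem for one coordinate.

If the supremum in (7) is at most $\epsilon$, then $|F(q^*_\alpha/s)-\alpha|\le\epsilon$ for all $\alpha$. On that event,
$$\{F(G/s)<\alpha-\epsilon\}\subset\{G\le q^*_\alpha\}\subset\{F(G/s)\le\alpha+\epsilon\}.$$
Since $F(G/s)$ is asymptotically uniform, the first claim follows. For the second, note that $|c^*_{n,p}(\alpha)^p-T_{n,p}^p|\le|q^*_\alpha-G|=O_P(s)$, and use (6). ∎

**Proof of Theorem 5.** Denote the larger and smaller of $m_0,m_1$ by $m_+$ and $m_-$, and put $g=d(m_+-m_-)$. By (8), $g/\sqrt d\to\infty$. Under the corresponding priors, $T_{n,p}^p=dm_\pm+O_P(\sqrt d)$.

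Coverage under the first prior forces $\hat c^{\,p}\ge dm_+-g/8$ with probability at least $\alpha-o(1)$. This event has the same probability under the second prior. Under that prior, $T_{n,p}^p\le dm_-+g/8$ with probability tending to one. Hence $\hat c^{\,p}-T_{n,p}^p\ge3g/4$ with probability at least $\alpha-o(1)$, and (8) completes the proof. ∎

### B.3 Proofs for Appendix A

**Proof of Proposition 1.** Substitute $f=f_M+g_M$ in (1). By Lemma 2 and the boundedness of the $\omega_{jl}$, the contribution of $g_M$ to (2) and (3) is absorbed in $\mathcal E$. It remains to treat $f_M$. In this proof, the constants in $O(\cdot)$ may depend on $M$.

*Step 1. An exact expansion.* For a polynomial $h$, the definition of the Appell polynomials gives
$$h(x+ty)=\sum_{l\ge0}\frac{t^lA_{l,k}(y)}{l!}\,\mathrm Eh^{(l)}(x+tY_{1k}).$$
Apply this identity to each of the $n$ observations in turn, and then average over permutations of $a$. The permutation average of $f_M(S_k(a))$ is $\sum_rb_{r,k}(a)U_{r,k}$, where
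$$b_{r,k}(a)=\frac{n^{m/2}\,\mathfrak m_r(a)}{(n)_m\,m!\prod_lr_l!}\,\mathrm Ef_M^{(|r|)}(S_k(a)),\qquad \mathfrak m_r(a)=\sum^{\ne}_{i_1,\dots,i_m}\prod_la_{i_l}^{r_l}.$$
The contribution of $f_M$ to $G$ is therefore the finite sum
$$\sum_r\sum_kw_k\{b_{r,k}(a^0)-\langle b_{r,k}\rangle\}U_{r,k}.\tag{9}$$
Since $\|a\|_\infty\lesssim n^{-1/2}$, we always have
$$b_{r,k}(a)=O(n^{-(|r|-m)/2}).\tag{10}$$

*Step 2. Tuples without singletons.* By inclusion–exclusion, $\mathfrak m_r(a)$ is a fixed linear combination of products of power sums whose indices are at least two and add up to $|r|$.

The $l$-th cumulant of $S_k(a)$ is $\pi_l(a)$ times that of $Y_{1k}$, and the first cumulant vanishes. Since $f_M$ is even, $\mathrm Ef_M^{(|r|)}(S_k(a))$ is a linear combination of products of power sums whose indices are at least two and have a total of the same parity as $|r|$. The coefficients are bounded and do not depend on $a$.

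Thus every product occurring in $b_{r,k}$ has even $q$, and Lemma 5 gives
$$b_{r,k}(a^0)-\langle b_{r,k}\rangle=O(n^{-L-1}).$$
If $p$ is even, then $f_M=f$ has degree $2L$. In that case $q\le2L$ and the difference vanishes. By Lemma 6, these tuples contribute $O(W\delta_{n,p})$ to (9) in $L^2$.

*Step 3. Tuples with a singleton: the contrasts.* A contrast satisfies $\sum_ia_i=0$. Summing first over the index of a singleton expresses $-\mathfrak m_r(a)$ as a sum of $m-1$ terms $\mathfrak m_{r'}(a)$, where $r'$ has length $m-1$ and $|r'|=|r|$. This gains a factor $1/n$ over (10), so $\langle b_{r,k}\rangle=O(1/n)$.

By Lemma 6, the contribution is $O(v\sqrt\Delta/n)$ if there is exactly one singleton, and $O(v/n)$ if there are more.

*Step 4. Tuples with a singleton: the sample mean.* For a fixed polynomial $h$, the moment–cumulant formula gives
$$\mathrm Eh(S_k)=\mathrm Eh(Z_0)+\frac{\gamma_k}{6\sqrt n}\mathrm Eh'''(Z_0)+O(1/n).$$
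Also $\mathrm Ef_M^{(m)}(Z_0)=\eta_m$ for $m\le M$. There are four cases, and in each we bound the error by Lemma 6.

- If $r=(1,\dots,1)$ with $m\ge2$, then $b_{r,k}(a^0)=\eta_m/m!+O(n^{-1/2})$. These terms give $Q_M(Y)$, with error $O(v/\sqrt n)$.
- If $r=(1)$, then $w_kb_{r,k}(a^0)=\theta_k+O(w_k/n)$. This gives $\theta'S$, with error $O(v\sqrt\Delta/n)$.
- If $r$ has at least two singletons and a larger entry, the contribution is $O(v/\sqrt n)$ by (10).
- If $r$ has exactly one singleton and $m\ge2$, then $b_{r,k}(a^0)=O(1/n)$. This follows from (10) unless $r$ is $(1,2)$ or $(2,1)$, where we also use $\mathrm Ef_M'''(S_k)=O(n^{-1/2})$. The contribution is $O(v\sqrt\Delta/n)$.

This proves (2). For $p=2$, every tuple with exactly one singleton has $b_{r,k}\equiv0$, so the term involving $\Delta$ is absent.

Finally, (10) and Step 3 show that $\langle b_{r,k}\rangle=O(n^{-1/2})$ for every nonempty $r$. The second bound in Lemma 6(ii) then gives (3). ∎

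**Proof of Lemma 1.** (i) Continuity is clear. Let $q=\lceil p\rceil+2$ and $|x|\ge1$. The function $y\mapsto f(x-y)$ differs from its Taylor polynomial of degree $q-1$ at zero by at most $C|x|^{p-q}|y|^q$. For $|y|\le|x|/2$ this is Taylor's theorem. For $|y|>|x|/2$, each term separately satisfies the bound. Now integrate against $\kappa$, whose higher moments vanish.

(ii) Write $R_0=\mathrm{Cov}\,\xi_1$. Its eigenvalues lie in $[1/2,3/2]$. By Assumption 1, $\log\mathrm Ee^{\mathrm iz'\xi_1}$ is analytic and bounded by one on a complex ball of radius $\tau_0(K)$. Its homogeneous parts therefore satisfy $|\mathcal L_r(z)|\le(|z|/\tau_0)^r$. Put
$$\Xi_z(\zeta)=\sum_{r\ge3}\zeta^{r-2}\pi_r(a)\mathcal L_r(z).$$
Since $|\pi_r(a)|\le(C/\sqrt n)^{r-2}$, we can choose $\tau$ so that $|\Xi_z(\zeta)|\le|z|^2/8$ whenever $|\zeta||z|\le8\tau\sqrt n$.

For $|z|\le4\tau\sqrt n$, the characteristic function of $\sum_ia_i\xi_i$ is $\exp\{-z'R_0z/2+\Xi_z(1)\}$. Let $\mathcal P(z)$ be the sum of the first $J$ Taylor coefficients of $\zeta\mapsto e^{\Xi_z(\zeta)}$. Define $\psi_n$ by $\hat\psi_n(z)=\mathcal P(z)e^{-z'R_0z/2}$. This function has the stated form.

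Cauchy's estimate on the circle $|\zeta|=8\tau\sqrt n/|z|\ge2$ gives
$$|e^{\Xi_z(1)}-\mathcal P(z)|\le2e^{|z|^2/8}\big(|z|/(8\tau\sqrt n)\big)^J .$$
So on $\{|z|\le4\tau\sqrt n,\ |\mathrm{Im}\,z|\le1\}$, the characteristic function differs from $\hat\psi_n$ by at most $Cn^{-J/2}e^{-|z|^2/9}$. A second application of Cauchy's estimate bounds each fixed derivative of this difference by a constant times $n^{-J/2}e^{-|z|^2/10}$, for real $|z|\le2\tau\sqrt n$.

This ball contains the support of the cutoff $\prod_l\chi(z_l/\sqrt n)$. On the set where the cutoff differs from one, $\hat\psi_n$ and its derivatives are exponentially small in $L^1$. Hence every fixed derivative of $\hat q_n-\hat\psi_n$ has $L^1$-norm $O(n^{-J/2})$. Fourier inversion completes the proof. ∎

**Proof of Lemma 2.** We may assume that $p$ is not even. Write $g=g_M$ and $\bar g=g*\kappa_n$.

By the Berry–Esseen theorem, $S_k(a)$ falls in any interval of length $n^{-1/2}$ with probability $\lesssim n^{-1/2}$. By (4) and Lemma 1(i),
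$$\sum_kw_k\,\mathrm E|(g-\bar g)(S_k(a))|\lesssim Wn^{-(p+1)/2}.\tag{11}$$
It remains to bound $\Theta_{jk}=\mathrm E[\bar g(S_j(a))\bar g(S_k(a))]$.

*Pairs with $|\rho_{jk}|\le1/2$.* By Lemma 1(ii),
$$\Big|\Theta_{jk}-\iint g(x)g(y)\psi_n(x,y)\,dx\,dy\Big|\le C_Mn^{-p-1}.$$
Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$, and put $g_{[l]}=\mathrm E[g(Z_0)H_l(Z_0)]$. Mehler's formula gives
$$\iint g(x)g(y)\,\partial_x^{i}\partial_y^{i'}\varphi_\rho\,dx\,dy=(-1)^{i+i'}\sum_{l\ge0}\frac{\rho^l}{l!}\,g_{[l+i]}\,g_{[l+i']}.$$
Here $i,i'\le3J$. We have $|g_{[l]}|\le\epsilon_M\sqrt{l!}$ for all $l$, and $g_{[l]}=0$ for $l\le M$. Since $M\ge3J+1$, the terms $l=0,1$ vanish. The series is thus at most
$$\epsilon_M^2\sum_{l\ge2}|\rho|^l(l+3J)^{3J}\lesssim\epsilon_M^2\rho^2$$
in absolute value. Hence $|\Theta_{jk}|\le C\epsilon_M^2\rho_{jk}^2+C_Mn^{-p-1}$.

*Pairs with $|\rho_{jk}|>1/2$.* Taking the geometric mean of the Berry–Esseen bound and a moment tail bound gives, for every $A$,
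$$|\mathrm P(S_k(a)\le x)-\Phi(x)|\le C_An^{-1/4}(1+|x|)^{-A}.$$
The function $g^2$ is locally Lipschitz and its derivative grows polynomially. Integration by parts yields $\mathrm Eg(S_k(a))^2\le\epsilon_M^2+C_Mn^{-1/4}$. Also $\sup|g-\bar g|\lesssim n^{-p/2}$. By Cauchy–Schwarz and $1\le4\rho_{jk}^2$,
$$|\Theta_{jk}|\le\rho_{jk}^2(C\epsilon_M^2+C_Mn^{-1/4}).$$

Summing over both kinds of pairs,
$$\mathrm E\Big(\sum_kw_k\bar g(S_k(a))\Big)^2\le C\epsilon_M^2v^2+C_M(v^2n^{-1/4}+W^2n^{-p-1}).$$
Combine this with (11). ∎

**Proof of Lemma 3.** Let $V$ be a centered random variable with $\|V\|_{L^4}\le K'\|V\|_{L^2}$. For small $\epsilon=\epsilon(K')$ and all real $x$,
$$\mathrm E(x+\epsilon V)^4\le x^4+8\epsilon^2x^2\mathrm EV^2+3\epsilon^4\mathrm EV^4\le(x^2+\mathrm EV^2)^2 .$$
This hypercontractive inequality tensorizes (Mossel, O'Donnell and Oleszkiewicz, 2010, Propositions 3.11 and 3.12). Consequently, consider a polynomial of degree at most $M$ that is affine in each of several independent centered vectors. If the linear forms of these vectors satisfy the moment bound, its $L^4$-norm is at most $C_{M,K'}$ times its $L^2$-norm.

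The polynomial $(t_1\bar Q(\xi)+t_2\bar Q(\tilde\xi))/s$ is of this type. It has bounded $L^2$-norm and is symmetric in the $n$ observations. By orthogonality, the part that is linear in the $i$-th observation has squared $L^2$-norm $O(1/n)$.

Replace the observations one at a time by Gaussian vectors with the same covariance matrix. In each replacement the Taylor terms up to order two agree in expectation, and the remainder is $O(n^{-3/2})$. The characteristic function changes by $O(n^{-1/2})$ in total, and the two components become independent.

Now let the $\xi_i$ be Gaussian, $Z=n^{-1/2}\sum_i\xi_i$, and $U_k=n^{-m/2}\sum^{\ne}\xi_{i_1k}\cdots\xi_{i_mk}$. Gaussian integration by parts gives
$$\mathrm E[U_jH_m(Z_k)]=\mathrm E[U_jU_k]=m!\,(n)_mn^{-m}\rho_{jk}^m,$$
while $\mathrm E[H_m(Z_j)H_m(Z_k)]=m!\rho_{jk}^m$. Hence $\mathrm E(\bar Q(\xi)-\widetilde G_M)^2\le C_Mv^2/n$, which completes the proof. ∎

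**Proof of Lemma 4.** For $p=1$ we may set $\theta=0$. Let $F$ be the limit. Write $Z_k=x_k'\xi$ with unit vectors $x_k$ and a standard Gaussian vector $\xi$. Put $R_l=(\sqrt{w_jw_k}\,\rho_{jk}^l)_{j,k}$ and
$$\lambda=\|R_1\|_{op}=\Big\|\sum_kw_kx_kx_k'\Big\|_{op}.$$
After passing to a subsequence, one of two cases occurs.

*Case 1: $\lambda/s\to0$.* We use Theorem 6.3.1 of Nourdin and Peccati (2012). It states that centered Gaussian functionals are asymptotically normal, with the limiting variance, under three conditions: the variance of each chaos component converges; all nontrivial self-contractions of each kernel tend to zero; and the $L^2$-tails of the chaos expansions vanish uniformly.

The first condition holds along a further subsequence, and the third holds by (5). For $m\ge2$, the kernel of $\widetilde G$ is a fixed multiple of $\sum_kw_kx_k^{\otimes m}$. Its contraction of order $1\le l<m$ has squared norm
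$$\mathrm{tr}(R_lR_{m-l}R_lR_{m-l})\le\|R_l\|_{op}^2\|R_{m-l}\|_F^2\le\lambda^2v^2=o(s^4).$$
Here we used that entrywise multiplication by a correlation matrix does not increase the operator norm. So $F$ is normal, and it is nondegenerate by (5).

*Case 2: $\lambda/s\ge c_0>0$.* The variable $\widetilde G$ is a convex function of $\xi$. Since marginals of log-concave functions are log-concave (Prékopa, 1973), its distribution function is log-concave, and so is $F$. The only possible atom of $F$ is therefore a finite left endpoint $t_0$ of its support.

Suppose $F(t_0)>2a>0$, and fix $t>t_0$. The convex set $\mathcal K=\{\xi:\widetilde G\le st\}$ eventually has Gaussian measure at least $2a$. Let $y$ be a unit leading eigenvector of $\sum_kw_kx_kx_k'$, and put
$$\mathcal K'=(\mathcal K+ay)\cap(\mathcal K-ay)\subset\mathcal K .$$
On every line parallel to $y$, the set $\mathcal K\setminus\mathcal K'$ has length at most $2a$. Hence $\mathrm P(\mathcal K')\ge2a-2a/\sqrt{2\pi}\ge a$.

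Put $h_k=a|x_k'y|\le1$ and $d_h(z)=f(z+h)+f(z-h)-2f(z)\ge0$. On $\mathcal K'$, the second difference of $\widetilde G$ with step $ay$ satisfies
$$\sum_kw_kd_{h_k}(Z_k)\le2(st-\widetilde G)_+ .\tag{12}$$
We claim that $\mathrm E[\mathbf 1_{\mathcal K'}d_h(Z_k)]\ge c_1h^2$ for $0\le h\le1$, where $c_1=c_1(p,a)>0$.

For $p>1$, choose $A$ with $\mathrm P(1/A\le|Z_0|\le A)\ge1-a/2$. For $1/A\le|z|\le A$,
$$d_h(z)=\int(h-|x|)_+f''(z+x)\,dx\ge\tfrac12h^2\min_{[1/A,\,A+1]}f'' ,$$
and the claim follows.

For $p=1$, the set $\mathcal K'$ is symmetric and convex. Thus $z\mapsto\mathrm P(\mathcal K'\mid Z_k=z)$ is even and log-concave, hence nonincreasing in $|z|$. So is $d_h(z)=2(h-|z|)_+$. Chebyshev's association inequality gives $\mathrm E[\mathbf 1_{\mathcal K'}d_h(Z_k)]\ge a\,\mathrm Ed_h(Z_0)\ge c_1h^2$.

Since $\sum_kw_kh_k^2=a^2\lambda$, the claim and (12) yield
$$\mathrm E(t-\widetilde G/s)_+\ge c_0c_1a^2/2 .$$
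By uniform integrability, the left side converges to $\int(t-x)_+\,dF(x)\le t-t_0$. Letting $t\downarrow t_0$ gives a contradiction. ∎

**Proof of Lemma 5.** Consider a contrast with $n/|I|=u$ and $n/|I'|=t$. Its nonzero entries are $u/\sqrt{n(u+t)}$ and $-t/\sqrt{n(u+t)}$. Hence
$$\pi_r(a)=\{n(u+t)\}^{-(r-2)/2}\;\frac{u^{r-1}-(-t)^{r-1}}{u+t}.$$
The last fraction is a polynomial of degree $r-2$ that equals one at $(u,t)=(1,0)$.

If $q\le2L$, then $(u+t)^Lh(a)$ is a polynomial in $(u,t)$ of degree $L+q/2\le2L$. Its value at $(1,0)$ is $n^{-q/2}=h(a^0)$. Lagrange interpolation in both variables is exact for it, so $\langle h\rangle=h(a^0)$. If $q\ge2L+2$, both quantities are $O(n^{-L-1})$. ∎

**Proof of Lemma 6.** (i) We have $\mathrm{tr}(R\Omega)\le\|R\|_{op}\sum_kw_k^2\le\|R\|_{op}v^2$. By Cauchy–Schwarz, also
$$\mathrm{tr}(R\Omega)\le\sum_{j,k}w_jw_k|\rho_{jk}|\le Wv=\sqrt D\,v^2 .$$

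(ii) Summands of $\sum_kt_kU_{r,k}$ with different index sets $\{i_1,\dots,i_m\}$ are orthogonal. Applying Cauchy–Schwarz to the $m!$ orderings of each set gives
$$\mathrm E\Big(\sum_kt_kU_{r,k}\Big)^2\le m!\sum_{j,k}t_jt_k\prod_{l=1}^m\mathrm E\big[A_{r_l,j}(Y_{1j})A_{r_l,k}(Y_{1k})\big].$$
Each factor is at most $C_M\beta_{jk}\le C_M$ in absolute value, and a singleton contributes exactly $\rho_{jk}$. This gives the first, second and fourth bounds. For the third, separate one factor $\rho_{jk}$. By the Schur product theorem, what remains is a positive semi-definite matrix with diagonal entries at most $C_Mw_k^2$. Now apply (i). ∎

## References

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26, 1826–1856.

Bertail, P. (1997). Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. *Bernoulli* 3, 149–179.

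Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.* 83, 387–393.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34. arXiv:2009.00339.

Gelfand, I. M. and Shilov, G. E. (1964). *Generalized Functions, Vol. 1.* Academic Press.

Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.

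Götze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Z. Wahrsch. Verw. Gebiete* 42, 67–87.

Hall, P. (1983). On the rate of convergence of moments in the central limit theorem for lattice distributions. *Trans. Amer. Math. Soc.* 278, 169–181.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Jiao, J., Han, Y. and Weissman, T. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

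Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

von Bahr, B. (1965). On the convergence of moments in the central limit theorem. *Ann. Math. Statist.* 36, 808–818.

Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109. arXiv:2108.01860.
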